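# Causal fairness under unobserved confounding: The exact identified set

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal fairness splits a disparity between two groups into a direct, an indirect and a spurious effect. Schröder, Frauen and Feuerriegel (2024) bound these effects under a marginal sensitivity model for discrete mediators and leave continuous mediators open. We show that their derivation needs an unstated independence condition, and that even under this condition their bounds can be too wide or too narrow. We then give three results. First, under the same condition, we determine the exact joint identified set of the three effects, for arbitrary mediators and all sensitivity parameters. Second, we evaluate the sharp bounds. They are explicit for the direct and spurious effects. For the indirect effect they have a two-dimensional convex dual when the mediator is continuous, and are NP-hard to compute when it is discrete. Third, without the condition, a continuous mediator makes the sharp bounds on the direct and spurious effects of the outcome trivial, while the effects of a prediction model still have an explicit identified set.

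## 1 Introduction

Whether a disparity is acceptable often depends on the mechanism that produces it. *Causal fairness* therefore separates three mechanisms: the direct effect of a sensitive attribute, its indirect effect through mediators, and spurious association (Zhang & Bareinboim, 2018; Plečko & Bareinboim, 2024).

Consider credit lending, with immigration status as the sensitive attribute, a credit score as the mediator, and the loan decision as the outcome. One unrecorded factor may be linked to both status and score, and another to both status and decision. The three effects are then unidentified. An auditor needs to know which values remain possible when the strength of these factors is limited.

The state of the art is Theorem 1 of Schröder, Frauen and Feuerriegel (2024), henceforth SFF. It gives bounds for discrete mediators, which SFF state to be sharp. Continuous mediators, such as a credit score, are left as an open problem (their Supplement J). SFF bound each unidentified factor separately, which misses three links between the factors. The two confounders can become dependent within a group. They act through one propensity score, which cannot exceed one. Finally, both terms of the indirect effect contain the same unknown outcome mechanism.

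**This paper:** We account for these links and make three contributions.

1. We *determine the exact joint identified set* of the three effects under the independence condition that the derivation of SFF uses implicitly (Theorem 1). Mediators may be discrete, continuous or multivariate.
2. We *evaluate the sharp bounds* and show that, unless P = NP, no polynomial-time formula is sharp for the indirect effect with general discrete mediators (Corollary 1 and Theorem 2).
3. We *analyze the model without the condition*. For continuous mediators it gives no information on the direct and spurious effects of the outcome (Theorem 3). For prediction models we obtain the exact identified set (Corollary 2).

## 2 Related work

**Sensitivity models:** The marginal sensitivity model is due to Tan (2006). Its sharp bounds for a single outcome have a quantile form (Dorn & Guo, 2023), which we use as a building block. Tan (2023) treats sequential treatments, including models in which sensitivity ratios multiply. Frauen, Melnychuk and Feuerriegel (2023) introduce the generalized marginal sensitivity model (GMSM) and bound interventional path-specific means by nesting the quantile form over discrete mediators. That paper and SFF are the closest to this one.

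**Bounds in mediation analysis:** Ding and VanderWeele (2016) and Ohnishi and Li (2026) study mediator–outcome confounding. Levis and Bonvini (2026) give sharp bounds under post-treatment confounding, and Yan et al. (2026) bound path-specific harm. In these works the treatment is unconfounded given covariates. Gabriel et al. (2023) observe, in another mediation model, that differences of sharp bounds need not be sharp.

**Hardness of counterfactual bounds:** Bounding counterfactuals in general structural models is NP-hard (Zaffalon et al., 2024). Our hardness result concerns a fixed graph with three observed variables and fixed sensitivity parameters.

**Research gap:** We know of no earlier description of the joint identified set of these effects under the GMSM, and of no sharp bound on the indirect effect when both confounders are present, even for a binary mediator.

## 3 Setup

**Notation:** We observe covariates $Z$, a sensitive attribute $A\in\{0,1\}$, a mediator $M$ and an outcome $Y\in[0,1]$. All variables take values in standard Borel spaces. Within a stratum $Z=z$, which we usually suppress, we write

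- $p=P(A=1\mid z)$ and $q=1-p$;
- $P_a$ for the law of $M$ given $(z,A=a)$;
- $F_m$ for the law of $Y$ given $(z,A=1,M=m)$, and $\mu(m)$ for its mean;
- $\eta(z)$ for the largest mass that $P_0$ or $P_1$ puts on a single point.

We assume overlap: $0<p<1$, and $\rho=dP_0/dP_1$ exists. We call the mediator *continuous* if $\eta(Z)=0$ almost surely.

**Setting:** We use the causal graph of SFF. A structural causal model (SCM) has the form
$$Z=f_Z(U_{\rm SE}),\quad A=f_A(Z,U_{\rm SE},U,V,\varepsilon_A),\quad M=f_M(A,Z,U),\quad Y=f_Y(A,M,Z,V),$$
where $U_{\rm SE},U,V,\varepsilon_A$ are mutually independent. The confounders $U$ and $V$ are called $U_{\rm IE}$ and $U_{\rm DE}$ in SFF. Private noise of $M$ and $Y$ is absorbed into $U$ and $V$, which affects none of the conditions below. We put $M_a=f_M(a,Z,U)$ and $Y_{a,m}=f_Y(a,m,Z,V)$.

**Causal fairness:** Let
$$\alpha=\mathbb E[Y_{1,M_0}\mid A=0],\qquad \beta=\mathbb E[Y_{1,M_1}\mid A=0].$$
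The counterfactual direct, indirect and spurious effects are
$$\mathrm{DE}=\alpha-\mathbb E[Y\mid A=0],\qquad \mathrm{IE}=\alpha-\beta,\qquad \mathrm{SE}=\beta-\mathbb E[Y\mid A=1].\tag{1}$$
In the notation of SFF, these are $\mathrm{DE}_{0,1}(\cdot\mid0)$, $\mathrm{IE}_{1,0}(\cdot\mid 0)$ and $\mathrm{SE}_{1,0}$. Effects on the probability of an event correspond to an indicator outcome. The reverse comparison follows by swapping the group labels throughout, including in Assumption 1 below.

**Aim:** By (1), the joint identified set of the three effects is an affine image of that of $(\alpha,\beta)$. We determine the latter.

## 4 Sharp bounds for causal fairness

After fixing the sensitivity model, we proceed in two steps. Step 1 expresses $(\alpha,\beta)$ through three unidentified functions of the mediator. Step 2 determines which triples of such functions can occur in one SCM.

### 4.1 Setting: The sensitivity model

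**Definition 1 (GMSM; Frauen et al., 2023).** Let $\Gamma_M,\Gamma_Y\in[1,\infty)$. An SCM satisfies the GMSM if, for $(W,\Gamma)\in\{(U,\Gamma_M),(V,\Gamma_Y)\}$, both values of $a$, and almost every $z$,
$$P(a\mid z)+\frac{1-P(a\mid z)}{\Gamma}\ \le\ \frac{dP_{W\mid z}}{dP_{W\mid z,a}}\ \le\ P(a\mid z)+\Gamma\,\bigl(1-P(a\mid z)\bigr).\tag{2}$$
Let $\mathcal K$ be the class of SCMs that satisfy the GMSM and induce the observed distribution.

We follow the original definition; its restatement in SFF has a misprint in one denominator. Condition (2) is equivalent to
$$\lambda_W:=\frac{dP_{W\mid z,A=0}}{dP_{W\mid z,A=1}}\in[\Gamma^{-1},\Gamma].$$
It restricts each confounder separately and leaves their interaction free.

**Example 1.** Let $U,V$ be fair bits, and set $A=U\oplus V$, $M=U$ and $Y=A\oplus M\oplus V$. Each confounder is independent of $A$, so the GMSM holds for all parameters. The observed outcome is always zero, so the bounds of SFF give $\mathrm{DE}=0$. However, $Y_{1,M_0}=1$ whenever $A=0$, and thus $\mathrm{DE}=1$.

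The step that fails is in Supplement D.3 of SFF, where the joint law of $Y_{1,m}$ and $M_0$ within the group $A=1$ is written as a product. We state the corresponding condition on the confounders explicitly.

**Assumption 1 (no collider dependence).** $U$ and $V$ are independent given $(Z,A=1)$.

Equivalently, $P(A=1\mid z,u,v)$ is a function of $(z,u)$ times a function of $(z,v)$; see Shahar and Shahar (2017). Let $\mathcal K_\perp\subseteq\mathcal K$ be the subclass satisfying Assumption 1. For $\mathrm{CF}\in\{\mathrm{DE},\mathrm{IE},\mathrm{SE}\}$, the *sharp bounds* $\mathrm{CF}^+$ and $\mathrm{CF}^-$ are its supremum and infimum over $\mathcal K_\perp$. We return to $\mathcal K$ in Sections 4.4 and 5.

### 4.2 Counterfactual unnesting (Step 1)

In each stratum, define
$$w_0=\frac{dP_{M_0\mid z,A=1}}{dP_0},\qquad w_1=\frac{dP_{M_1\mid z,A=0}}{dP_1},$$
$$d(m)=\mathbb E[Y_{1,m}\mid z,A=0]-\mathbb E[Y_{1,m}\mid z,A=1].$$

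**Lemma 1.** *For an SCM in $\mathcal K_\perp$, we have $\alpha=\mathbb E[\alpha(Z)\mid A=0]$ and $\beta=\mathbb E[\beta(Z)\mid A=0]$, where*
$$\alpha(z)=\int\bigl[\mu+(q+pw_0)\,d\bigr]\,dP_0,\qquad \beta(z)=\int\bigl[w_1\mu+(p+qw_1)\,d\bigr]\,dP_1.\tag{3}$$

*Proof.* See Supplement A.2. ∎

### 4.3 The identified set (Step 2)

For a probability law $Q$ and $0<l\le1\le h$, let
$$\mathcal W(l,h;Q)=\Bigl\{w:\ l\le w\le h,\ \int w\,dQ=1\Bigr\}.$$
For bounded $g$, let $B^+_{l,h}(g;Q)$ and $B^-_{l,h}(g;Q)$ be the maximum and minimum of $\int gw\,dQ$ over this set. If $\tilde g$ is the quantile function of $g$ under $Q$, then
$$B^+_{l,h}(g;Q)=l\int g\,dQ+(h-l)\int_{(h-1)/(h-l)}^1\tilde g(s)\,ds,\qquad B^-_{l,h}(g;Q)=-B^+_{l,h}(-g;Q),\tag{4}$$
where the second summand is zero if $l=h$. This is the known quantile form (see Supplement A.1). For $\tau\ge1$, put
$$d^\pm_\tau(m)=B^\pm_{1/\tau,\Gamma_Y}(\mathrm{id};F_m)-\mu(m).$$

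**Definition 2.** A tuple $(\sigma,\tau,w_0,w_1,d)$, measurable in $z$ and $m$, is *admissible* if in almost every stratum the numbers $\sigma,\tau$ and the functions $w_0,w_1,d$ satisfy:

- **(A1)** $1\le\sigma\le\Gamma_M$, $\ 1\le\tau\le\Gamma_Y$, and $p(\sigma-1)(\tau-1)\le1$;
- **(A2)** $w_0\in\mathcal W(1/\Gamma_M,\sigma;P_0)$ and $w_1\in\mathcal W(1/\sigma,\Gamma_M;P_1)$;
- **(A3)** $d^-_\tau\le d\le d^+_\tau$.

For $c=(c_0,c_1)\in\mathbb R^2$, define
$$G(m,x_0,x_1)=\mu(m)\bigl(c_0\rho(m)+c_1x_1\bigr)+\max_{\pm}\ d^\pm_\tau(m)\bigl[c_0\rho(m)(q+px_0)+c_1(p+qx_1)\bigr],$$
$$J_c(\sigma,\tau)=\sup_{w_0,w_1\text{ as in (A2)}}\int G\bigl(m,w_0(m),w_1(m)\bigr)\,dP_1(m),\qquad H_c(z)=\sup_{(\sigma,\tau)\text{ as in (A1)}}J_c(\sigma,\tau).$$

The next theorem is the main result.

**Theorem 1 (Exact identified set).** *For any mediator and all $\Gamma_M,\Gamma_Y\ge1$, a pair $(\alpha,\beta)$ is attained by an SCM in $\mathcal K_\perp$ if and only if it is the average of (3) over $Z\mid A=0$ for an admissible tuple. Moreover, for every $c\in\mathbb R^2$,*
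$$\sup_{\mathcal K_\perp}\,(c_0\alpha+c_1\beta)=\mathbb E[H_c(Z)\mid A=0].\tag{5}$$
*In particular, $\mathrm{IE}^+=\mathbb E[H_{(1,-1)}(Z)\mid A=0]$ and $\mathrm{IE}^-=-\mathbb E[H_{(-1,1)}(Z)\mid A=0]$.*

*Proof.* See Supplement A.3. For necessity, $1/\sigma$ and $1/\tau$ are the essential infima of $\lambda_U$ and $\lambda_V$, and (A1) says that the propensity score is at most one. For sufficiency, we realize all three functions in one SCM, using two binary latent variables per stratum. ∎

**Remark 1.** Conditions (A2) and (A3) become weaker as $\sigma$ and $\tau$ grow. If
$$p(\Gamma_M-1)(\Gamma_Y-1)\le1,\tag{6}$$
one can therefore take $(\sigma,\tau)=(\Gamma_M,\Gamma_Y)$. This holds whenever both parameters are at most 2, or one of them equals 1. Otherwise it suffices to search along the curve $p(\sigma-1)(\tau-1)=1$.

**Corollary 1 (Direct and spurious effects).** *The sharp bounds $\mathrm{DE}^\pm$ and $\mathrm{SE}^\pm$ are obtained from (1) by averaging over $Z\mid A=0$ the functions*
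$$\alpha^\pm(z)=\int\mu\,dP_0+\operatorname*{ext}_{(\sigma,\tau)}\Bigl\{q\int d^\pm_\tau\,dP_0+p\,B^\pm_{1/\Gamma_M,\sigma}(d^\pm_\tau;P_0)\Bigr\},$$
$$\beta^\pm(z)=\operatorname*{ext}_{(\sigma,\tau)}\Bigl\{p\int d^\pm_\tau\,dP_1+B^\pm_{1/\sigma,\Gamma_M}(\mu+qd^\pm_\tau;P_1)\Bigr\}.$$
*Here $\operatorname{ext}$ is the supremum over (A1) for $+$ and the infimum for $-$.*

*Proof.* Apply (5) with $c=(\pm1,0)$ and $c=(0,\pm1)$. The coefficients of $d$ in (3) are positive, so $d=d^\pm_\tau$ is optimal. What remains is linear in $w_0$ or $w_1$. ∎

For a discrete mediator under (6), $\beta^\pm(z)$ agrees with the nested bound of Frauen et al. (2023) after subtracting the observed part. Without (6), that bound can be unattainable (Section 6). For $\Gamma_Y=1$, the direct effect is identified whatever the value of $\Gamma_M$, in line with Vansteelandt and VanderWeele (2012).

For the indirect effect, the coefficient of $d$ has no fixed sign, and $J_c$ is the maximum of a convex function. Let $X$ be the set of corners of the rectangle $[1/\Gamma_M,\sigma]\times[1/\sigma,\Gamma_M]$. Consider the two-dimensional convex problem
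$$D_c(\sigma,\tau)=\inf_{t\in\mathbb R^2}\int\max_{x\in X}\bigl[G(m,x)-t_0\rho(m)(x_0-1)-t_1(x_1-1)\bigr]\,dP_1(m).$$

**Theorem 2 (Evaluating the indirect effect and other contrasts).**

1. *For any mediator,*
$$0\le D_c(\sigma,\tau)-J_c(\sigma,\tau)\le\|c\|_1\,(\Gamma_M-\Gamma_M^{-1})\,\eta(z).$$
*In particular, $J_c=D_c$ for a continuous mediator.*
2. *For a mediator with $n$ levels, $J_c(\sigma,\tau)$ is attained at a pair of vertices of the polytopes in (A2). For $n=2$ there are at most four such pairs. For any $n$, $J_c(\sigma,\tau)$ can be computed within $\epsilon\|c\|_1$ using a number of arithmetic operations and evaluations of $G$ polynomial in $n$ and $1/\epsilon$.*
3. *Given a rational observed distribution with finitely many mediator levels, deciding whether $\mathrm{IE}^+\ge13/48$ is NP-hard. This holds with no covariates, binary $Y$, $p=1/2$ and $\Gamma_M=\Gamma_Y=2$.*

*Proof.* See Supplement A.4. ∎

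### 4.4 Bounds without Assumption 1

The failure in Example 1 does not depend on special data.

**Theorem 3 (The GMSM alone is uninformative).** *For every observed distribution, all $\Gamma_M,\Gamma_Y\ge1$, every $y^*\in[0,1]$ and every $\epsilon>0$, some SCM in $\mathcal K$ satisfies*
$$\max\{|\alpha-y^*|,\ |\beta-y^*|\}\le\frac{2\,\mathbb E[\eta(Z)]}{P(A=0)}+\epsilon.$$
*For a continuous mediator, both $\alpha$ and $\beta$ thus have infimum $0$ and supremum $1$ over $\mathcal K$, even if $\Gamma_M=\Gamma_Y=1$.*

*Proof.* See Supplement A.5. ∎

An informative bound on DE or SE for continuous mediators therefore requires an additional restriction. Assumption 1 is one choice. Another limits the collider dependence without excluding it.

**Proposition 1.** *Let $\mathcal K'\subseteq\mathcal K$ contain the SCMs in which (2) also holds for $W=V$ with $P_{V\mid z,a}$ replaced by $P_{V\mid z,a,m}$, for almost every $(z,a,m)$. Over $\mathcal K'$, the sharp bounds on DE are those of Corollary 1 evaluated at $(\sigma,\tau)=(1,\Gamma_Y)$. If (6) holds almost surely, the sharp bounds on SE are those of Corollary 1.*

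*Proof.* See Supplement A.6. ∎

## 5 Fair prediction under unobserved confounding

Now replace the outcome in (1) by a prediction $f(A,Z,M)$, with $f$ bounded and measurable. This mechanism is known, so Assumption 1 is not needed.

**Corollary 2 (Prediction models).** *Over $\mathcal K$, and for any mediator, the identified set of $(\alpha,\beta)$ for $f$ is the segment $\{\alpha_f\}\times[\beta_f^-,\beta_f^+]$, where*
$$\alpha_f=\mathbb E[f(1,Z,M)\mid A=0],\qquad \beta_f^\pm=\mathbb E\bigl[B^\pm_{1/\Gamma_M,\Gamma_M}\bigl(f(1,Z,\cdot);P_1\bigr)\bigm|A=0\bigr].$$
*Moreover,*
$$\min\Bigl\{\sup_{\mathcal K}|\mathrm{IE}|,\ \sup_{\mathcal K}|\mathrm{SE}|\Bigr\}\ \ge\ (1-\Gamma_M^{-1})\ \mathbb E\Bigl[\min_t\int|f(1,Z,m)-t|\,dP_1(m)\Bigm|A=0\Bigr].\tag{7}$$

*Proof.* See Supplement A.6. ∎

**Consequences for training:** SFF minimize a prediction loss subject to thresholds on the worst-case absolute effects. Corollary 2 gives the exact form of these constraints. They are convex in $f$, since each worst case is a supremum of absolute values of linear functionals. The direct effect is identified and needs no sensitivity adjustment. If $\Gamma_M>1$, then by (7) a zero threshold on IE or SE forces $f(1,z,\cdot)$ to ignore the mediator almost surely.

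## 6 Numerical examples

**Settings:** We compare with SFF on three distributions with binary $M$ and $Y$ and no covariates. Both groups have the same outcome regression $\mu$. Their formulas then amount to
$$\alpha^\pm_{\rm SFF}=\frac1q\Bigl[\int(\mu+qd^\pm_{\Gamma_Y})(q+pw_0^\pm)\,dP_0-p\int\mu\,dP_0\Bigr],$$
where $w_0^\pm\in\mathcal W(1/\Gamma_M,\Gamma_M;P_0)$ maximizes or minimizes the mass at $M=1$. In these settings, $\beta^\pm_{\rm SFF}$ is the expression in Corollary 1 at $(\sigma,\tau)=(\Gamma_M,\Gamma_Y)$, and $\mathrm{IE}^\pm_{\rm SFF}=\alpha^\pm_{\rm SFF}-\beta^\mp_{\rm SFF}$. All entries below are exact.

| Setting | $p$ | $\Gamma_M,\Gamma_Y$ | $P_0(1),P_1(1)$ | $\mu(0),\mu(1)$ | Quantity | SFF | Sharp over $\mathcal K_\perp$ |
|---|---|---|---|---|---|---|---|
| I | 0.5 | 2, 2 | 0.1, 0.9 | 0.2, 0.8 | IE | $[-0.755,\ 0.01]$ | $[-0.68,\ -0.11]$ |
| I | 0.5 | 2, 2 | 0.1, 0.9 | 0.2, 0.8 | DE | $[-0.1375,\ 0.245]$ | $[-0.115,\ 0.1925]$ |
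| II | 0.2 | 2, 4 | 0.5, 0.5 | 0.2, 1 | $\mathrm{DE}^+$ | $0.32$ | $0.33$ |
| III | 0.5 | 4, 4 | 0.5, 0.5 | 0.5, 1 | $\mathrm{SE}^+$ | $39/128$ | $1/4$ |

**Results:** In Setting I, the sharp bounds establish a nonzero indirect effect, while the earlier interval contains zero. In Setting II, an SCM that satisfies Assumption 1 exceeds the earlier upper bound. In Setting III, condition (6) fails, and the earlier bound corresponds to $\beta=135/128>1$. The sharp value $\beta=1$ is attained at $(\sigma,\tau)=(4,5/3)$.

## 7 Discussion

**Applicability:** The results allow arbitrary covariates and mediators and any bounded outcome. They concern population quantities and a binary sensitive attribute. Estimation and inference are not treated.

**Limitations:** Assumption 1 is substantive. It is also untestable, since $\mathcal K_\perp$ is nonempty by Theorem 1. Over the larger class $\mathcal K$, we have determined the sharp bounds for prediction models, and for DE and SE with a continuous mediator. We have not determined them over $\mathcal K$ for the outcome's indirect effect, or for the outcome's other effects when the mediator has atoms.

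**Conclusion:** Sensitivity analysis for causal fairness has to treat the two confounders jointly. Under Assumption 1, doing so gives the exact identified set for all mediators, including the continuous case left open by SFF.

## References

- Aubin, J.-P., & Ekeland, I. (1976). Estimates of the duality gap in nonconvex optimization. *Mathematics of Operations Research*.
- Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics*.
- Ding, P., & VanderWeele, T. J. (2016). Sharp sensitivity bounds for mediation under unmeasured mediator-outcome confounding. *Biometrika*.
- Dorn, J., & Guo, K. (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *JASA*.
- Dvoretzky, A., Wald, A., & Wolfowitz, J. (1951). Relations among certain ranges of vector measures. *Pacific Journal of Mathematics*.
- Frauen, D., Melnychuk, V., & Feuerriegel, S. (2023). Sharp bounds for generalized causal sensitivity analysis. *NeurIPS*. arXiv:2305.16988.
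- Gabriel, E. E., Sachs, M. C., & Sjölander, A. (2023). Sharp nonparametric bounds for decomposition effects with two binary mediators. *JASA*. arXiv:2112.13632.
- Kairouz, P., Oh, S., & Viswanath, P. (2015). The composition theorem for differential privacy. *ICML*.
- Karp, R. M. (1972). Reducibility among combinatorial problems. *Complexity of Computer Computations*.
- Levis, A. W., & Bonvini, M. (2026). Sharp mediation analysis with recanting witnesses. arXiv:2612.15458.
- Ohnishi, Y., & Li, F. (2026). Sensitivity analysis for causal mediation: bridge score, sharp sensitivity bounds, and calibration. arXiv:2605.18724.
- Plečko, D., & Bareinboim, E. (2024). Causal fairness analysis. *Foundations and Trends in Machine Learning*.
- Schröder, M., Frauen, D., & Feuerriegel, S. (2024). Causal fairness under unobserved confounding: A neural sensitivity framework. *ICLR*. arXiv:2311.18460.
- Shahar, D. J., & Shahar, E. (2017). A theorem at the core of colliding bias. *International Journal of Biostatistics*.
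- Tan, Z. (2006). A distributional approach for causal inference using propensity scores. *JASA*.
- Tan, Z. (2023). Sensitivity models and bounds under sequential unmeasured confounding in longitudinal studies. arXiv:2308.15725.
- Vansteelandt, S., & VanderWeele, T. J. (2012). Natural direct and indirect effects on the exposed: Effect decomposition under weaker assumptions. *Biometrics*.
- Yan, R., Frauen, D., Schröder, M., & Feuerriegel, S. (2026). Path-specific harm decomposition: A partial identification framework. arXiv:2609.29938.
- Zaffalon, M., Antonucci, A., Cabañas, R., Huber, D., & Azzimonti, D. (2024). Efficient computation of counterfactual bounds. *International Journal of Approximate Reasoning*.
- Zhang, J., & Bareinboim, E. (2018). Fairness in decision-making: The causal explanation formula. *AAAI*.

## Supplement A: Proofs

Unless stated otherwise, all laws and expectations are conditional on $Z=z$. We use two standard facts about standard Borel spaces. Densities between probability kernels have jointly measurable versions, and every kernel can be sampled by a measurable function of its argument and an independent uniform variable.

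### A.1 Background on bounded weights

To verify (4) for $l<h$, let $t$ be an $(h-1)/(h-l)$-quantile of $g$. Let $w^*$ equal $h$ on $\{g>t\}$ and $l$ on $\{g<t\}$. On $\{g=t\}$, let it equal a constant in $[l,h]$ that gives mean one. Every $w\in\mathcal W(l,h;Q)$ satisfies $(g-t)(w^*-w)\ge0$. Integrating shows that $w^*$ is optimal, and its value is (4). This optimizer can be chosen measurably in any parameters.

The next lemma is a standard fact on the comparison of binary experiments (Blackwell, 1953). A version of it is used in differential privacy by Kairouz et al. (2015).

**Lemma 2.** *Let $\nu_{l,h}$ be the law on $\{l,h\}$ with mean one if $l<1<h$, and the point mass at $1$ otherwise. For every $w\in\mathcal W(l,h;Q)$ there is a probability kernel $K$ with*
$$\int K(\lambda,\cdot)\,\nu_{l,h}(d\lambda)=Q,\qquad\int\lambda K(\lambda,\cdot)\,\nu_{l,h}(d\lambda)=wQ.$$

*Proof.* If $l=1$ or $h=1$, then $w=1$ almost everywhere, and we take $K=Q$. Otherwise $\nu_{l,h}(\{h\})=(1-l)/(h-l)$, and we take
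$$K(h,\cdot)=\frac{w-l}{1-l}\,Q,\qquad K(l,\cdot)=\frac{h-w}{h-1}\,Q.$$
Both are probability laws. The two mixtures have densities
$$\frac{(w-l)+(h-w)}{h-l}=1\qquad\text{and}\qquad\frac{h(w-l)+l(h-w)}{h-l}=w.\qquad∎$$

### A.2 Proof of Lemma 1

By Assumption 1, $M_1$ is independent of $V$ given $A=1$. Hence $Y_{1,m}$ has law $F_m$ given $A=1$ for $P_1$-almost every $m$, and for these $m$ we have $\mathbb E[Y_{1,m}]=\mu(m)+q\,d(m)$. By the GMSM and overlap, the laws of $M_0$ and $M_1$ in either group are absolutely continuous with respect to $P_1$. The exceptional values of $m$ therefore do not matter.

Independence of $U$ and $V$, first marginally and then given $A=1$, gives
$$\mathbb E[Y_{1,M_a}]=\int(\mu+qd)\,dP_{M_a},\qquad \mathbb E[Y_{1,M_a}\mid A=1]=\int\mu\,dP_{M_a\mid A=1}.$$
Subtract $p$ times the second identity from the first and divide by $q$:
$$\mathbb E[Y_{1,M_a}\mid A=0]=\int\mu\,dP_{M_a\mid A=0}+\int d\,\,dP_{M_a}.$$
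Now insert $P_{M_0\mid A=0}=P_0$, $P_{M_1\mid A=0}=w_1P_1$, $P_{M_0}=(q+pw_0)P_0$ and $P_{M_1}=(p+qw_1)P_1$. This gives (3). Averaging over $Z\mid A=0$ finishes the proof. ∎

### A.3 Proof of Theorem 1

Expanding the product shows that
$$\Bigl(p+\frac q\sigma\Bigr)\Bigl(p+\frac q\tau\Bigr)-p=\frac q{\sigma\tau}\bigl[1-p(\sigma-1)(\tau-1)\bigr].\tag{8}$$

**Necessity.** Take an SCM in $\mathcal K_\perp$. Define $1/\sigma=\operatorname{ess\,inf}\lambda_U$ and $1/\tau=\operatorname{ess\,inf}\lambda_V$. Both ratios have mean one given $A=1$, so $\sigma\in[1,\Gamma_M]$ and $\tau\in[1,\Gamma_Y]$. Bayes' rule and the two independence statements give
$$P(A=1\mid U,V)=p\,\frac{dP_{U\mid A=1}}{dP_U}\,\frac{dP_{V\mid A=1}}{dP_V}=\frac{p}{(p+q\lambda_U)(p+q\lambda_V)}.$$
Since $U$ and $V$ are independent, the two ratios are simultaneously arbitrarily close to their essential infima with positive probability. The displayed probability is at most one, so (8) is nonnegative. This proves (A1).

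Condition (A2) follows from
$$w_1(M_1)=\mathbb E[\lambda_U\mid M_1,A=1],\qquad w_0(M_0)=\mathbb E[\lambda_U^{-1}\mid M_0,A=0].$$
Likewise, for $P_1$-almost every $m$, the law of $Y_{1,m}$ given $A=0$ has density $\mathbb E[\lambda_V\mid Y_{1,m}=\cdot\,,A=1]$ with respect to $F_m$. This density lies in $\mathcal W(1/\tau,\Gamma_Y;F_m)$, which gives (A3) after setting $d=0$ on a null set. Lemma 1 completes this direction.

**Sufficiency.** Take an admissible tuple. By (A3), a measurable convex combination of the two optimizers from Supplement A.1 gives $k_m\in\mathcal W(1/\tau,\Gamma_Y;F_m)$ with
$$\int y\,k_m(y)\,dF_m(y)=\mu(m)+d(m).$$

*Confounders and attribute.* Let $Z=U_{\rm SE}$ have its observed law. Let $U=(U',U'')$ and $V=(V',V'')$ consist of independent uniform variables. Put $\nu_M=\nu_{1/\sigma,\Gamma_M}$ and $\nu_Y=\nu_{1/\tau,\Gamma_Y}$. From $(z,U')$, generate $L_M$ with law $(p+q\lambda)\nu_M(d\lambda)$. From $(z,V')$, generate $L_Y$ with law $(p+q\lambda)\nu_Y(d\lambda)$. Use $\varepsilon_A$ to generate $A$ with
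$$P(A=1\mid z,U,V)=\frac p{(p+qL_M)(p+qL_Y)}.\tag{9}$$
This is at most one by (A1) and (8).

On the event $A=1$, the pair $(L_M,L_Y)$ has sub-probability law $p\,\nu_M\otimes\nu_Y$. Hence $P(A=1)=p$. By subtraction, $L_M$ and $L_Y$ have marginal laws $\lambda\nu_M(d\lambda)$ and $\lambda\nu_Y(d\lambda)$ given $A=0$.

Integrating (9) over $V$ gives $P(A=1\mid U)=p/(p+qL_M)$, that is, $\lambda_U=L_M$. In the same way $\lambda_V=L_Y$. So the GMSM holds. Assumption 1 holds because (9) factorizes.

*Mediator.* Draw $M_1$ from $K(L_M,\cdot)$, where $K$ is the kernel of Lemma 2 for $(P_1,w_1)$. Its law is $P_1$ given $A=1$ and $w_1P_1$ given $A=0$.

The variable $1/L_M$ has law $\nu_{1/\Gamma_M,\sigma}$ given $A=0$, and law $\lambda\,\nu_{1/\Gamma_M,\sigma}(d\lambda)$ given $A=1$. Draw $M_0$ from $K'(1/L_M,\cdot)$, where $K'$ is the kernel of Lemma 2 for $(P_0,w_0)$. Its law is $P_0$ given $A=0$ and $w_0P_0$ given $A=1$. Both draws use $U''$.

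*Outcome.* Using $V''$, draw $Y_{1,m}$ from $K_m(L_Y,\cdot)$, where $K_m$ is the kernel of Lemma 2 for $(F_m,k_m)$. Its law is $F_m$ given $A=1$ and $k_mF_m$ given $A=0$. Draw $Y_{0,m}$ from the observed law of $Y$ given $(z,A=0,m)$, using only $(z,m,V'')$.

Given $A=1$, the mediator is independent of $V$, so $Y$ has law $F_m$ given $(A=1,M=m)$. Since $V''$ is independent of $(A,M)$, the outcome law is also correct for $A=0$. The SCM thus lies in $\mathcal K_\perp$ and has the prescribed $(w_0,w_1,d)$. Lemma 1 gives the prescribed $(\alpha,\beta)$.

**Proof of (5).** Maximizing $c_0\alpha(z)+c_1\beta(z)$ pointwise over $d$ in (A3) gives $\int G\,dP_1$. So $H_c(z)$ is the supremum within a stratum. It remains to show that $H_c$ is measurable and is approached by measurable tuples.

Since $|d^\pm_\tau|\le1$ and $\mu+qd_\tau^\pm\in[0,1]$,
$$|G(m,x)-G(m,x')|\le|c_0|\,\rho(m)\,|x_0-x_0'|+|c_1|\,|x_1-x_1'|.\tag{10}$$

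First, rational $(\sigma,\tau)$ suffice. For $0<\kappa<1$, multiply each of $\sigma-1$, $\tau-1$, $w_0-1$, $w_1-1$ and $d$ by $\kappa$. The tuple stays admissible, by convexity of $x\mapsto1/x$. The new $\sigma$ and $\tau$ can then be raised to rational values not exceeding the old ones. The objective converges to its old value as $\kappa\uparrow1$.

Second, countably many weights suffice. Let $g_1,g_2,\dots$ be the rational simple functions over a countable algebra generating the mediator's $\sigma$-field. They are dense in $L^1(Q)$ for every law $Q$. Let $N(g)$ be $g+t$ truncated to $[l,h]$, where $t$ is the smallest number in $[-h-\|g\|_\infty,\,h+\|g\|_\infty]$ that gives mean one. For $w\in\mathcal W(l,h;Q)$,
$$\|N(g)-w\|_{L^1(Q)}\le2\,\|g-w\|_{L^1(Q)}.$$
Indeed, truncating $g$ does not increase its distance to $w$. The shift then changes the truncated function in one direction only, by a total amount equal to the error in its mean.

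Together with (10), this makes $H_c$ the supremum of the values of countably many measurable admissible tuples. In strata where a rational pair violates (A1), we use the tuple $(1,1,1,1,0)$ instead. Choosing in each stratum the first tuple within $\epsilon$ of $H_c(z)$ proves (5). ∎

### A.4 Proof of Theorem 2

**Part 1.** The argument follows the Shapley–Folkman approach to duality gaps (Aubin & Ekeland, 1976). The function $G(m,\cdot)$ is convex, so the bracket in $D_c$ attains its maximum over the rectangle at a corner. The terms in $t$ integrate to zero for weights satisfying (A2). Hence $J_c\le D_c$.

For the other inequality, consider randomized choices of corners: measurable $\xi_x(m)\ge0$ with $\sum_{x\in X}\xi_x=1$. The vectors
$$\int\sum_{x\in X}\xi_x(m)\,\bigl(G(m,x),\ \rho(m)(x_0-1),\ x_1-1\bigr)\,dP_1(m)$$
form a convex set $C\subset\mathbb R^3$. It is compact, because the integrands are integrable and the set of all $\xi$ is weak-* compact. Call $\xi$ *feasible* if the last two coordinates vanish. A feasible $\xi$ exists because $(1,1)$ lies in the rectangle. The minimax theorem gives
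$$D_c=\inf_t\max_{(v,b_0,b_1)\in C}(v-t_0b_0-t_1b_1)=\max\{v:(v,0,0)\in C\}.$$
Take a feasible $\xi$ with value $D_c$.

We use the following theorem of Dvoretzky, Wald and Wolfowitz (1951). Given an atomless finite measure, finitely many integrable functions $g$, and $\xi$ as above, there is a measurable partition $(S_x)$ with $\int_{S_x}g=\int\xi_xg$ for all $x$ and $g$. Apply it to the atomless part of $P_1$ and the functions $1$, $\rho$ and $G(\cdot,x)$, $x\in X$. We may then assume that $\xi$ is deterministic outside the atoms.

Keep that part fixed. The feasible choices on the countably many atoms form a compact convex set in the product topology, and the objective is continuous and affine on it. So an extreme point is optimal. At an extreme point, at most two atoms are randomized. Otherwise, moving probability between two corners at each of three atoms would give three independent directions subject to only two linear constraints, and hence a feasible two-sided perturbation.

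Now set $(w_0,w_1)(m)=\sum_x\xi_x(m)\,x$. These weights satisfy (A2), and the objective changes only at the randomized atoms. Each side of the rectangle has length at most $\Delta=\Gamma_M-\Gamma_M^{-1}$. A variable in an interval of length $\Delta$ has mean absolute deviation at most $\Delta/2$. By (10), each randomized atom $m$ therefore costs at most
$$\bigl(|c_0|P_0(m)+|c_1|P_1(m)\bigr)\Delta/2\ \le\ \|c\|_1\,\eta\,\Delta/2.$$
This proves part 1.

**Part 2.** A convex function on a product of polytopes attains its maximum at a pair of vertices. For $n=2$, each polytope is a segment or a point, once levels of zero mass are ignored.

For the approximation we use the usual rounding argument for knapsack problems. Let $[l_a,h_a]$ be the range of $w_a$ in (A2), and put $y_a(m)=P_a(m)(w_a(m)-l_a)$. The constraints become
$$0\le y_a(m)\le P_a(m)(h_a-l_a),\qquad \sum_my_a(m)=1-l_a.$$
The objective is a sum over $m$ and, by (10), is $|c_a|$-Lipschitz in each $y_a(m)$.

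Restrict $y_a(m)$ to multiples of $\epsilon/n$, and allow each sum to lie in $[1-l_a-\epsilon,\,1-l_a]$. Rounding down maps an original solution to a discretized one. Raising coordinates maps a discretized solution to an original one. Either map changes the objective by at most $\epsilon\|c\|_1$. Dynamic programming over $m$, with the two partial sums as the state, solves the discretized problem. Each stage has $O((1+n/\epsilon)^2)$ states and as many transitions per state.

**Part 3.** We reduce from PARTITION, which is NP-complete (Karp, 1972). The input is a list of positive integers $b_1,\dots,b_n$ with sum $b$, and the question is whether a sublist has sum $b/2$.

Let $P_0=P_1=Q$, and let $Y$ be Bernoulli with mean $\mu(M)$ in both groups, as follows.

| Level | Mass under $Q$ | $\mu$ |
|---|---|---|
| $m_-$ | $1/6$ | $0$ |
| $i\in I=\{1,\dots,n\}$ | $b_i/(3b)$ | $1/2$ |
| $m_+$ | $1/2$ | $1$ |

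Condition (6) holds, so we take $\sigma=\tau=2$. By (4), $d^\pm_2=\pm1/4$ on $I$, and $d_2^\pm=0$ elsewhere. Write $w_a=\frac12+\frac32s_a$, where $0\le s_a\le1$ and $\int s_a\,dQ=1/3$. By (3),
$$\mathrm{IE}=\int\mu(1-w_1)\,dQ+\frac12\int d\cdot(w_0-w_1)\,dQ.$$
Since $\int\mu\,dQ=2/3$, Theorem 1 gives
$$\mathrm{IE}^+=\max_{s_0,s_1}\Bigl\{\frac13-\frac32\int\mu s_1\,dQ+\frac3{16}\int_I|s_0-s_1|\,dQ\Bigr\}.$$

The first integral is at least $1/12$. Equality holds exactly when $s_1(m_-)=1$, $s_1(m_+)=0$ and $\int_Is_1\,dQ=1/6$. The second integral is at most $1/3$. Equality holds exactly when $s_1\in\{0,1\}$ and $s_0=1-s_1$ on $I$.

Thus $\mathrm{IE}^+\le\frac13-\frac18+\frac1{16}=\frac{13}{48}$, and equality yields a sublist of sum $b/2$. Conversely, given such a sublist, let $s_1$ and $s_0$ on $I$ be the indicators of the sublist and of its complement. Set $s_a(m_-)=1$ and $s_a(m_+)=0$. These weights are feasible and attain $13/48$. ∎

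### A.5 Proof of Theorem 3

**Aligning the mediator laws.** Identify the mediator space with a Borel subset of $\mathbb R$, and let $\Phi$ be the distribution function of $(P_0+P_1)/2$. For an integer $n$, form the cells
$$C_j=\{m:\ (j-1)/n<\Phi(m)\le j/n\},\qquad j=1,\dots,n,$$
and add $\{\Phi=0\}$ to $C_1$. After removing its smallest point, if there is one, each cell has mass at most $1/n$ under $(P_0+P_1)/2$. Hence $P_a(C_j)\le\delta:=\eta(z)+2/n$.

The differences $P_0(C_j)-P_1(C_j)$ lie in $[-\delta,\delta]$ and sum to zero. Reorder the cells by always taking the first remaining difference whose product with the current partial sum is nonpositive. All partial sums then lie in $[-\delta,\delta]$.

For each $a$, partition $[0,1)$ into consecutive intervals $I_a(j)$ of lengths $P_a(C_j)$, in this order. The left endpoints of $I_0(j)$ and $I_1(j)$ differ by at most $\delta$. So both lie in a common interval $I(j)$ of length at most $2\delta$. All these choices are measurable in $z$.

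**The SCM.** Let $Z=U_{\rm SE}$ have its observed law. Let $U=(T,U'')$ and $V=(S,V'')$ consist of independent uniform variables on $[0,1)$, and set
$$A=\mathbf 1\{(T+S)\bmod1<p\}.$$
Given $z$, the attribute is independent of $U$ and also independent of $V$. The GMSM thus holds for all parameters.

If $T\in I_a(j)$, use $U''$ to draw $M_a$ from $P_a(\cdot\mid C_j)$. Since $A$ is independent of $U$, the mediator has law $P_a$ given $A=a$.

Define
$$E_j=\{s:\ (t+s)\bmod1<p\ \text{ for some }t\in I(j)\}.$$
This set has measure at most $p+2\delta$. For $m\in C_j$, use $V''$ to draw $Y_{1,m}$ from $F_m$ if $S\in E_j$, and set $Y_{1,m}=y^*$ otherwise. Use $V''$ to draw $Y_{0,m}$ from its observed conditional law.

If $A=1$ and $M\in C_j$, then $T\in I(j)$ and hence $S\in E_j$. The observed outcome is therefore always drawn from its correct conditional law, using noise independent of $(A,M)$. So the SCM lies in $\mathcal K$.

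**The counterfactuals.** Fix $a$ and condition on $U$, with $M_a\in C_j$. Then $T\in I(j)$. The values of $S$ giving $A=1$ have measure $p$ and lie in $E_j$. Therefore
$$P(A=0,\ Y_{1,M_a}\ne y^*\mid z,U)\ \le\ |E_j|-p\ \le\ 2\delta.$$
Integrate over $U$ and $Z$, divide by $P(A=0)$, and take $n$ large. Since outcomes lie in $[0,1]$, the claim follows. ∎

### A.6 Proofs of Proposition 1 and Corollary 2

**Proposition 1.** Take an SCM in $\mathcal K'$, and put $r_a=dP_V/dP_{V\mid a,m}$. For $P_0$-almost every $m$,
$$\frac{dP_{V\mid 0,m}}{dP_{V\mid1,m}}=\frac{r_1}{r_0}\in\Bigl[\frac{p+q/\Gamma_Y}{q+p\Gamma_Y},\ \frac{p+q\Gamma_Y}{q+p/\Gamma_Y}\Bigr]=[\Gamma_Y^{-1},\Gamma_Y].$$
By consistency, $Y_{1,m}$ has law $F_m$ given $(A=1,M=m)$. So its mean given $(A=0,M=m)$ lies between $\mu+d^-_{\Gamma_Y}$ and $\mu+d^+_{\Gamma_Y}$. Integrating over $P_0$ gives the stated bounds on $\alpha(z)$.

Next, $r_1=p+qk$, where $k\in[\Gamma_Y^{-1},\Gamma_Y]$ has mean one under $P_{V\mid1,m}$. Hence $\mathbb E[Y_{1,m}]=\mu(m)+q\tilde d(m)$ for some $\tilde d$ between $d^-_{\Gamma_Y}$ and $d^+_{\Gamma_Y}$. Independence of $U$ and $V$ gives
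$$q\,\beta(z)=\int(\mu+q\tilde d)(p+qw_1)\,dP_1-p\int\mu\,dP_1,$$
with $w_1\in\mathcal W(1/\Gamma_M,\Gamma_M;P_1)$. This is the formula for $\beta(z)$ in (3), so under (6) the bounds of Corollary 1 are valid.

For attainment, use the construction in Supplement A.3 with $w_0\equiv1$ and the optimizing $d$ and $w_1$. Take $(\sigma,\tau)=(1,\Gamma_Y)$ for DE and $(\Gamma_M,\Gamma_Y)$ for SE. The kernel generating $M_0$ is then constant, so $M_0$ is independent of $(A,V)$. Together with Assumption 1, this gives $P_{V\mid a,m}=P_{V\mid a}$ in both groups. The SCM thus lies in $\mathcal K'$. ∎

**Corollary 2.** On $A=0$ we have $M_0=M$, so $\alpha=\alpha_f$. Also $\beta(z)=\int f(1,z,\cdot)\,w_1\,dP_1$, and the GMSM alone gives $w_1\in\mathcal W(1/\Gamma_M,\Gamma_M;P_1)$. Conversely, every such measurable $w_1$ is realized by the construction in Supplement A.3 with the admissible tuple $(\Gamma_M,1,1,w_1,0)$. Convex combinations of the two optimizers give the whole segment.

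For (7), both worst cases are at least $(\beta_f^+-\beta_f^-)/2$. Let $t$ be a $P_1$-median of $f(1,z,\cdot)$. Let $s$ be the sign of $f(1,z,\cdot)-t$, with its value on ties chosen in $[-1,1]$ so that $\int s\,dP_1=0$. The weights $1\pm(1-\Gamma_M^{-1})s$ lie in $\mathcal W(1/\Gamma_M,\Gamma_M;P_1)$, because $2-\Gamma_M^{-1}\le\Gamma_M$. Their values of $\beta(z)$ differ by $2(1-\Gamma_M^{-1})\int|f(1,z,\cdot)-t|\,dP_1$. Averaging over $Z\mid A=0$ proves (7). ∎
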